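# An order barrier for territory splitting in prioritized optimization by Nash games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
In Désidéri's prioritized optimization, the design space $\mathbb R^n$ is split orthogonally between two players. A continuum of Nash equilibria then trades a primary steering function against a secondary one, under $K\ge1$ equality constraints. We ask how closely this continuum can follow the Pareto front of the two steering functions near a nondegenerate primary optimum, over all splittings that keep the optimum an equilibrium. If the second player controls $p<n-K$ dimensions, then for generic smooth data a secondary gain $\delta$ entails an avoidable primary cost of at least a constant times $\delta^{2\kappa+2}$, where
$$\kappa=\min\Big\{K,\ \Big\lfloor \frac{p(n-p-1)}{n-K-1}\Big\rfloor\Big\}.$$
For every $(n,K,p)$, this exponent is attained on a nonempty open set of problems. Thus the order is generically at most $2K+2$, however large the territory. For territories tangent to the constraints it is generically at most $4$. If the constraints are affine, or if the second player is charged the first player's multipliers, order $2p+2$ is always attainable.

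**KEYWORDS**
multi-objective optimization, Nash game, territory splitting, Pareto front, order barrier

**AMS CLASSIFICATION**
90C29, 90C31, 91A10

## 1. Introduction

The criteria of an engineering design rarely have equal standing. A designer who has optimized the essential ones may accept a small loss on them in order to improve the others, but wants to lose no more than necessary.

Désidéri [5] organizes this exchange as a game. The primary and secondary criteria are aggregated into steering functions $f_A$ and $f_B$. *Player B* receives a subspace of the design space, called the territory, and minimizes $(1-\varepsilon)f_A+\varepsilon f_B$ without constraints. *Player A* receives the orthogonal complement and minimizes $f_A$ under the constraints. As $\varepsilon$ grows from $0$, the equilibria trace a continuum starting at the primary optimum. The result stated in [5] is a secondary gain linear in $\varepsilon$ for a primary loss $O(\varepsilon^2)$.

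Some quadratic loss is unavoidable, since it also occurs on the Pareto front of $(f_A,f_B)$. What a better splitting can reduce is the *excess* of the primary cost over that front at equal secondary gain. We say that a territory has order $r$ if a gain $\delta$ is obtained with excess $O(\delta^r)$. The estimate of [5] corresponds to order $2$. We look for the highest order that any territory can provide.

The closest earlier work is of three kinds:

- splitting along eigenvectors of a reduced Hessian, developed and applied in [1, 5, 6, 7], where the continuum is analysed to leading order;
- iterative allocation of individual variables to the players, proposed by Aboulaich, Habbal and Moussaid [2];
- the generic inefficiency of the equilibria of a given smooth game, proved by Dubey [8].

Dubey's theorem does not answer our question, because here the strategy spaces are chosen after the costs are known. We know of no earlier bound on the order that holds for all splittings.

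Experience with reduced bases [10] suggests that each added dimension of territory should match one more Taylor coefficient of the Pareto set, giving order $2p+2$ in dimension $p$. This is correct for affine constraints. For generic nonlinear constraints, the improvement stops at a level set by the *number of constraints*. With $\kappa$ as in the abstract, and under Hypothesis 1 below, we obtain the following.

| Territories of dimension $p$ | Problems | Best order |
|---|---|---|
| all those compatible with the optimum | generic | at most $2\kappa+2\le 2K+2$ |
| all those compatible with the optimum | a nonempty open set | exactly $2\kappa+2$ |
| all those compatible with the optimum | generic, $K\ge2$ | at least $2\min(p,K-1)+2$ |
| tangent to the constraints, as in [5] | generic | at most $4$ |
| tangent to the constraints | affine constraints | at least $2p+2$ |

The second term in $\kappa$ comes from counting parameters on a Grassmannian, as in pole placement by output feedback [4]. The first term appears because most of these parameters have no effect on the low-order Taylor coefficients of the continuum.

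Section 2 sets up the problem and states the results, and Section 3 proves them. Section 4 treats an explicit example.

## 2. Territories and their order

### 2.1. Problem definition

Fix integers $K\ge1$, $n\ge K+2$ and $1\le p<n-K$. Put $q=n-p-1$, so that $q\ge K$. The primary optimum is placed at the origin. We write $\nabla c$ for the $n\times K$ matrix of constraint gradients, and $P_S$ for the orthogonal projection onto a subspace $S$.

**Hypothesis 1.** The functions $f_A$, $f_B$ and $c=(c_1,\dots,c_K)$ are $C^\infty$ near $0\in\mathbb R^n$, and:

- $c(0)=0$, and $\nabla c_1(0),\dots,\nabla c_K(0),\nabla f_B(0)$ are linearly independent;
- $\nabla f_A(0)+\nabla c(0)\lambda=0$ for some $\lambda\neq0$;
- the Hessians $H=\nabla^2f_A(0)$ and $L=\nabla^2(f_A+\lambda\cdot c)(0)$ are positive definite.

A *problem* is a triple $(f_A,f_B,c)$ satisfying Hypothesis 1. Its tangent space is $T=\ker\nabla c(0)^t$.

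The *data* of a problem are $\lambda$ and the Taylor coefficients at $0$ of orders $1,\dots,n$ for $f_B$ and $c$, and of orders $2,\dots,n$ for $f_A$. They range over an open subset of a Euclidean space. A property is *generic* if it holds whenever the data avoid the zero set of some nonzero polynomial. An *open set of problems* consists of all problems whose data lie in a given open set.

**Remark 1.** The convexity fix of [5] is regarded as part of $f_A$, and efficiency is measured for the fixed pair $(f_A,f_B)$. If there is one primary and one secondary criterion and no fix is needed, the front of this pair is the Pareto front of the original problem.

### 2.2. Pareto arc and excess

By the implicit function theorem, the system
$$\nabla f_A(y)+t\nabla f_B(y)+\nabla c(y)\lambda(t)=0,\qquad c(y)=0 \tag{1}$$
has a unique smooth solution $(y(t),\lambda(t))$ through $(0,\lambda)$. Its Taylor coefficients up to order $n-1$ are rational functions of the data. Set
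$$a(t)=\nabla f_A(y(t)),\qquad b(t)=\nabla f_B(y(t)),\qquad C(t)=\nabla c(y(t)).$$
The Taylor coefficients of $a$ and $b$ are denoted by $a_i$ and $b_i$.

The *gain* of a point $x$ is $f_B(0)-f_B(x)$. Differentiating (1) gives $0\ne y'(0)\in T$ and $b_0\cdot y'(0)=-y'(0)^tLy'(0)<0$. Hence the gain of $y(t)$ has a positive derivative at $0$. Every $x$ in a small ball $\mathcal B$ about $0$ therefore determines, smoothly, a small number $t(x)$ with $f_B(y(t(x)))=f_B(x)$. The *excess* of a feasible $x\in\mathcal B$ is
$$G(x)=f_A(x)-f_A(y(t(x))).$$

For $t=t(x)$, the excess equals $\mathcal L_t(x)-\mathcal L_t(y(t))$, where $\mathcal L_t=f_A+tf_B+\lambda(t)\cdot c$. The functions $\mathcal L_t$ are uniformly strongly convex near $0$ and stationary at $y(t)$. So, for $\mathcal B$ small, there are constants $\gamma_1,\gamma_2>0$ with
$$\gamma_1|x-y(t(x))|^2\le G(x)\le\gamma_2|x-y(t(x))|^2. \tag{2}$$
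The points $y(t)$, $t\ge0$, form the local Pareto set.

Finally, let $g(t)=g_0+tg_1+\cdots$ be the unique vector of $T$ of the form $b(t)+C(t)\mu$. In particular $g_0=P_Tb_0$. Define
$$\Delta=(g_0\cdot a_1)(g_1\cdot b_0)-(g_0\cdot b_0)(g_1\cdot a_1). \tag{3}$$

### 2.3. Matrices depending on a parameter

For a matrix $M(t)$, let $\operatorname{ord}M$ be the order of vanishing at $t=0$ of the exterior product of its columns, possibly infinite. Dimensions of sets are understood in the semialgebraic sense [3]. The next bound is a form of the known dimension count for jets of maximal minors [9].

**Proposition 2.1.** *Let $m\ge r-1$ and $1\le k\le\ell$. Among $m\times r$ polynomial matrices of degree less than $\ell$, those with $\operatorname{ord}M\ge k$ have codimension at least $k(m-r+1)$. Those whose first column also vanishes at $0$ have codimension at least $k(m-r+1)+r-1$.*

*Proof.* For $m=r-1$ both claims are immediate. For $m\ge r$ we use induction on $r$, the case $r=1$ being clear.

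Partition the matrices according to the order $j$ of the first column, capped at $k$. This imposes $jm$ conditions on that column. If $j<k$, write the column as $t^jw(t)$ and complete $w(t)$ to a basis by constant vectors. Then $\operatorname{ord}M=j+\operatorname{ord}M'$, where the $(m-1)\times(r-1)$ matrix $M'$ collects the coordinates of the other columns along the constant vectors.

For a fixed first column, $M'$ modulo $t^\ell$ is a surjective linear function of the other columns. Hence the $j$th part has codimension at least
$$jm+(k-j)(m-r+1)=k(m-r+1)+j(r-1).$$
Both claims follow. □

**Proposition 2.2.** *Let $M(t)$ be a polynomial matrix with $n$ rows, and let $S$ be a subspace with $\operatorname{ord}P_{S^\perp}M\ge k$. There is a subspace $S_0\subset S$ of dimension at most $k$ such that $\operatorname{ord}P_{S'^\perp}M\ge k$ for every subspace $S'\supset S_0$.*

*Proof.* By the Smith normal form over $\mathbb R[[t]]$, there is an invertible $E(t)$ such that the $i$th column of $P_{S^\perp}ME$ is divisible by $t^{k_i}$, with $\sum k_i=k$. The first $k_i$ Taylor coefficients of the $i$th column of $ME$ thus lie in $S$. Let $S_0$ be the span of these $k$ vectors. If $S'\supset S_0$, the columns of $P_{S'^\perp}ME$ are divisible by the same powers of $t$. □

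### 2.4. The game and the main results

A *territory* is a subspace $V$ of dimension $p$, and we write $U=V^\perp$. A feasible point $x$ is an *equilibrium* of $V$ if, for some $\varepsilon\in[0,1]$:

- $x$ locally minimizes $f_A$ on $(x+U)\cap\{c=0\}$;
- $x$ locally minimizes $(1-\varepsilon)f_A+\varepsilon f_B$ on $x+V$.

Following [5], $V$ is *compatible* if the origin is an equilibrium for $\varepsilon=0$. Under Hypothesis 1 this means $V\perp a_0$. We call $V$ *tangent* if $V\subset T$. Tangent territories are compatible, and the converse holds when $K=1$. The territories of [5] are tangent.

With the convention $\inf\emptyset=+\infty$, define
$$e_V(s)=\inf\{G(x):x\in\mathcal B\text{ is an equilibrium of }V\text{ with gain }s\},\qquad D_V(\delta)=\sup_{0\le s\le\delta}e_V(s).$$
The territory *has order $r$* if $D_V(\delta)=O(\delta^r)$ as $\delta\to0$. Let
$$\kappa=\min\Big\{K,\Big\lfloor\frac{pq}{n-K-1}\Big\rfloor\Big\}. \tag{4}$$
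Since $n-K-1=p+q-K$, we have $\kappa=K$ when $p\ge K$. When $p<K$ we have $\kappa\ge p$, with equality if $n-K-1>p(K-p)$.

**Theorem 2.3 (Barrier).** *For a generic problem there exist $\gamma,\delta_0>0$ such that every compatible territory of dimension $p$ satisfies*
$$D_V(\delta)\ge\gamma\,\delta^{2\kappa+2}\qquad(0<\delta\le\delta_0).$$
*Moreover, at most $\kappa$ of its equilibria in $\mathcal B$ with gain in $(0,\delta_0]$ are Pareto-optimal.*

The constants do not depend on $V$, so tuning the territory to $\delta$ does not help. No uniqueness or smoothness of the equilibria is assumed.

**Theorem 2.4 (Sharpness).**

1. *There is a nonempty open set of problems, each of which has a compatible territory of dimension $p$ and order $2\kappa+2$.*
2. *If $K\ge2$, a generic problem has a compatible territory of dimension $p$ and order $2\min(p,K-1)+2$.*

**Theorem 2.5 (Tangent territories).** *If $\Delta\neq0$, there exist $\gamma,\delta_0>0$ such that $D_V(\delta)\ge\gamma\delta^4$ for all tangent territories and all $\delta\in(0,\delta_0]$. The condition $\Delta\ne0$ is generic.*

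The last statement locates the cause of the barrier. Put $\tau=\varepsilon/(1-\varepsilon)$. In the *priced game*, *Player B* minimizes $f_A+\mu\cdot c+\tau f_B$, where $\mu$ is a Lagrange multiplier of *Player A*'s problem. The idea of sharing multipliers between players goes back to Rosen [11].

**Proposition 2.6.** *In the priced game, every problem has a territory of dimension $p$ and order $2p+2$. If $c$ is affine, the original game has a tangent territory of dimension $p$ and order $2p+2$.*

## 3. Order of approximation

### 3.1. Contact

Assume $\lambda_1\neq0$. This holds generically, and for any given problem after renumbering the constraints. The *frame* of the problem is the $n\times(K+1)$ matrix
$$Z(t)=\big(a(t),\,b(t),\,\nabla c_2(y(t)),\dots,\nabla c_K(y(t))\big).$$
By (1), $Z$ and $(C,b)$ differ by an invertible right factor. We say that $V$ *has contact $k$* with $Z$ if
$$P_Va_0=0,\qquad \operatorname{ord}P_UZ\ge k,\qquad \operatorname{ord}P_V(a,b)\ge k+1. \tag{5}$$
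This depends only on $V$ and on $Z$ modulo $t^{k+1}$.

Consider the pair of exterior products
$$\Psi_V(x)=\big(P_U\nabla f_A\wedge P_U\nabla c_1\wedge\dots\wedge P_U\nabla c_K,\ \ P_V\nabla f_A\wedge P_V\nabla f_B\big)(x),$$
and put $\psi_V(t)=\Psi_V(y(t))$. Eliminating $\nabla c_1$ by (1), the first component of $\psi_V$ equals $-t/\lambda_1(t)$ times the exterior product of the columns of $P_UZ$. Hence, for compatible $V$, we have $\psi_V(0)=0$ and
$$V\text{ has contact }k\iff\psi_V(t)=O(t^{k+1}). \tag{6}$$

**Proposition 3.1.** *Let $k\ge0$, and let $\mathcal V$ be a closed set of compatible territories, none of which has contact $k+1$. Then the conclusions of Theorem 2.3 hold on $\mathcal V$ with $k$ in place of $\kappa$.*

*Proof.* At an equilibrium, the first component of $\Psi_V$ vanishes by the Fritz John condition for *Player A*, and the second by stationarity for *Player B*. The maps $\Psi_V$ are Lipschitz uniformly in $V$. By (2), there is therefore $\gamma_3>0$ such that every equilibrium $x\in\mathcal B$ of $V$ satisfies
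$$G(x)\ge\gamma_3\,|\psi_V(t(x))|^2. \tag{7}$$

By (6), the Taylor polynomial of degree $k+1$ of $\psi_V$ is nonzero for each $V\in\mathcal V$. As $\mathcal V$ is compact, the norm of its coefficient vector is bounded away from zero. By rescaling and equivalence of norms on polynomials, its maximum norm on $[0,h]$ is at least a fixed multiple of $h^{k+1}$ for $h\le1$. The Taylor remainder is uniformly $O(h^{k+2})$. Thus
$$\max_{0\le t\le h}|\psi_V(t)|\ge\gamma_4h^{k+1}$$
for small $h$, uniformly on $\mathcal V$. The gain of $y(t)$ is comparable to $t$, so (7) gives the bound on $D_V$.

Suppose the second conclusion fails for every $\delta_0$. Then there are $V_i\in\mathcal V$ and $h_i\to0$ such that $\psi_{V_i}$ has $k+2$ zeros in $[0,h_i]$, counting $t=0$. By Rolle's theorem, each derivative of order at most $k+1$ of each scalar component vanishes somewhere in $[0,h_i]$. A limit point $V\in\mathcal V$ then has $\psi_V=O(t^{k+2})$, and hence contact $k+1$, a contradiction. □

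**Remark 2.** For each fixed $V\in\mathcal V$, (7) also gives $e_V(s)\ge\gamma_Vs^{2k+2}$ for *every* sufficiently small $s>0$, with some $\gamma_V>0$.

For the converse, we combine the stationarity conditions of the two players into
$$\nabla f_A(x)+P_U\nabla c(x)\mu+\tau P_V\nabla f_B(x)=0,\qquad c(x)=0. \tag{8}$$
If $V$ is compatible, $(x,\mu,\tau)=(0,\lambda,0)$ is a solution. The Jacobian there with respect to $(x,\mu)$ is
$$J_V=\begin{pmatrix}P_UL+P_VH&P_UC(0)\\ C(0)^t&0\end{pmatrix}.$$
Call $V$ *regular* if $J_V$ is invertible and $a_1\cdot P_Vb_0<0$.

**Proposition 3.2.** *A regular territory with contact $k\ge1$ has order $2k+2$.*

*Proof.* For small $\tau$, system (8) has a smooth solution $(\bar x(\tau),\bar\mu(\tau))$. Since $L$ and $H$ are positive definite, $\bar x(\tau)$ is an equilibrium when $\tau\ge0$.

Regularity implies that $P_UC(0)$ is injective and $P_Vb_0\neq0$. Let $\mu(t)$ minimize $|P_U(a+C\mu)|$, and let $\tau(t)$ minimize $|P_V(a+\tau b)|$. These functions are smooth, and
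$$\mu(0)=\lambda,\qquad\tau(0)=0,\qquad \tau'(0)=-\frac{a_1\cdot P_Vb_0}{|P_Vb_0|^2}>0.$$
The two minimal values are the norms of the two components of $\psi_V$, divided respectively by the volume spanned by $P_UC$ and by $|P_Vb|$. By (6), both are $O(t^{k+1})$.

Thus $(y(t),\mu(t),\tau(t))$ solves (8) up to $O(t^{k+1})$, and the inverse function theorem gives
$$x:=\bar x(\tau(t))=y(t)+O(t^{k+1}).$$
Since $k\ge1$, the gain of $x$ has a positive derivative at $t=0$. Every small gain $s\ge0$ is therefore reached at some $t\ge0$ with $t=O(s)$. Finally $t(x)=t+O(t^{k+1})$, so (2) gives $G(x)=O(s^{2k+2})$. □

### 3.2. Problems with a prescribed frame

**Proposition 3.3.** *Let $a,b,z_2,\dots,z_K$ be smooth curves in $\mathbb R^n$, linearly independent at $t=0$, and put $z_1=-(a+tb)$. Suppose that a vector $w_0$ is orthogonal to $z_1(0),\dots,z_K(0)$ and satisfies $b_0\cdot w_0<0<a_1\cdot w_0$. Then some problem has frame $(a,b,z_2,\dots,z_K)$, with $C=(z_1,\dots,z_K)$ and $\lambda=(1,0,\dots,0)$.*

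*If a given territory $V$ contains $w_0$ and is orthogonal to all $z_j(0)$, the problem can be chosen so that $J_V$ is invertible.*

*Proof.* Let $w(t)$ be the projection of $w_0$ onto the orthogonal complement of $z_1(t),\dots,z_K(t)$, and let $y(t)=\int_0^tw$. Define $\theta(x)$ near $0$ by $w_0\cdot y(\theta(x))=w_0\cdot x$. For a smooth curve $z$, put
$$\varphi_z(x)=\int_0^{\theta(x)}z\cdot w\,dt+z(\theta(x))\cdot\big(x-y(\theta(x))\big).$$
Differentiation gives $\nabla\varphi_z(y(t))=z(t)$. For a constant $R>0$, take
$$c_j=\varphi_{z_j},\qquad f_B=\varphi_b,\qquad f_A=\varphi_a+R\,|x-y(\theta(x))|^2.$$
The constraints vanish along $y$, and (1) holds with $\lambda(t)=(1,0,\dots,0)$. Differentiating the gradients along $y$ gives $Hw_0=a_1$ and $Lw_0=-b_0$. Hence both Hessians are positive on $w_0$.

The term in $R$ adds $2RP_{w_0^\perp}$ to both Hessians. They are therefore positive definite for large $R$, and Hypothesis 1 holds.

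The same matrix is added to $P_UL+P_VH$. If $w_0\in V$, the quadratic form of $P_UL+P_VH$ takes the value $w_0^tHw_0>0$ at $w_0$. So this form too is positive definite for large $R$. If also $P_UC(0)=C(0)$, any $(\xi,\mu)\in\ker J_V$ satisfies $\xi^t(P_UL+P_VH)\xi=0$. Then $\xi=0$, and hence $\mu=0$. □

### 3.3. The barrier

*Proof of Theorem 2.3.* Put $k=\kappa+1\le K+1$. Let $\mathcal Z$ be the space of $n\times(K+1)$ polynomial matrices of degree at most $K+1$, whose first two columns we denote by $a$ and $b$. Let $\mathcal I$ be the semialgebraic set of pairs $(V,Z)$ satisfying (5). We first show that the projection of $\mathcal I$ to $\mathcal Z$ has dimension less than $\dim\mathcal Z$.

For fixed $V$, the matrices $P_UZ$ and $P_V(a,b)$ are independent coordinates on $\mathcal Z$. By Proposition 2.1, the conditions (5) have codimension at least
$$k(n-p-K)+(k+1)(p-1)+1=k(n-K-1)+p.$$
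The Grassmannian of territories has dimension $p(n-p)=pq+p$. Therefore
$$\dim\mathcal I\le\dim\mathcal Z+pq-k(n-K-1). \tag{9}$$
If $pq<k(n-K-1)$, the claim follows.

Otherwise (4) forces $k=K+1$, and then
$$0\le pq-k(n-K-1)=(p-k)(q-k)-k. \tag{10}$$
The two factors cannot both be negative. In that case $q=K$, and their product would be $k-p<k$. Hence $p>k$ and $q>k$.

Let $(V,Z)\in\mathcal I$. Proposition 2.2, applied to $Z$ and $V$, gives a subspace $A\subset V$ of dimension at most $k$. Apply it again to the matrix $((a-a_0)/t,\,b)$ and to $U$, and adjoin $a_0$ to the resulting subspace. This gives $B\subset U$ of dimension at most $k+1$. Enlarge $A$ within $V$ and $B$ within $U$ until their dimensions are exactly $k$ and $k+1$.

Every territory $V'$ with
$$A\subset V'\subset B^\perp$$
then has contact $k$ with $Z$. These territories form a Grassmannian of dimension $(p-k)(q-k)$. So every nonempty fibre of the projection $\mathcal I\to\mathcal Z$ has at least this dimension. By (9) and (10), the image has dimension at most $\dim\mathcal Z-k$. This proves the claim.

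The image therefore lies in the zero set of a nonzero polynomial $F$ on $\mathcal Z$. Evaluated on the truncated frame of a problem, $F$ becomes a rational function of the data. It remains to check that this function is not identically zero.

Since $n\ge K+2$, we can choose $Z\in\mathcal Z$ with $F(Z)\ne0$ such that $a_1$ and the columns of $Z(0)$ are linearly independent. A vector $w_0$ as in Proposition 3.3 then exists, so $Z$ is the frame of a problem.

Consequently a generic problem has $\lambda_1\neq0$ and no territory with contact $\kappa+1$. Proposition 3.1, applied to all compatible territories, completes the proof. □

### 3.4. Attaining the barrier

We construct a problem in which contact $\kappa$ survives every small perturbation. The following fact is proved in Appendix A. Here $\Pi_p$ is the space of polynomials of degree less than $p$.

**Proposition 3.4.** *Let $k,p\ge1$, $m\ge r\ge0$ and $pm\ge kr$. There is an $r\times m$ polynomial matrix $N(t)$ such that $x\mapsto Nx \bmod t^k$ maps $\Pi_p^m$ onto $\Pi_k^r$.*

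#### 3.4.1. An open set of problems

*Proof of Theorem 2.4(1).* Put $k=\kappa\ge1$. Take an orthonormal basis $e_0,\dots,e_{p-1},h_0,\dots,h_q$ of $\mathbb R^n$. Let $V_0$ be the span of the $e_i$, let $U_0=V_0^\perp$, and let $W$ be the span of $h_{k+1},\dots,h_q$.

Set $m=q-k$ and $r=q-K$. By (4), $m\ge r$ and $pm\ge kr$. Regard the matrix $N(t)$ of Proposition 3.4 as a map $W\to\mathbb R^r$. Reducing modulo $t$ shows that $N(0)$ is onto. So $\ker N(t)$ has a smooth basis $z_{k+1}(t),\dots,z_K(t)$ for small $t$. Define
$$\alpha=\sum_{i=0}^{p-1}t^ie_i,\qquad\beta=\sum_{j=0}^kt^jh_j,\qquad a=\beta-t\alpha,\qquad b=\alpha, \tag{11}$$
$$z_1=-\beta,\qquad z_j=h_j-th_{j-1}\quad(2\le j\le k).$$
Proposition 3.3, with $w_0=-e_0$, provides a problem with this frame and with $J_{V_0}$ invertible. We call it the model. Since $a_1\cdot P_{V_0}b_0=-1$, the territory $V_0$ is regular for the model.

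Territories near $V_0$ are graphs $V_X$ of linear maps $X:V_0\to U_0$. For a problem with data near those of the model, consider the equations
$$\begin{aligned}(P_{U_0}-XP_{V_0})(b+C\mu)&\equiv0\pmod{t^k},\\ (P_{V_0}+X^tP_{U_0})(a+\tau b)&\equiv0\pmod{t^{k+1}}.\end{aligned} \tag{12}$$
The unknowns are $X$, $\mu\in\Pi_k^K$ and $\tau\in t\Pi_k$. The two operators on the left have kernels $V_X$ and $V_X^\perp$. Hence (12) implies that $V_X$ has contact $k$.

For the model, $(X,\mu,\tau)=(0,0,t)$ is a solution. The linearization there is
$$(X,\dot\mu,\dot\tau)\longmapsto\big(C\dot\mu-X\alpha \bmod t^k,\quad X^t\beta+\dot\tau\alpha \bmod t^{k+1}\big). \tag{13}$$
We claim that it maps onto $(U_0\otimes\Pi_k)\times(V_0\otimes\Pi_{k+1})$.

Write $\xi_j=X^th_j\in V_0$, so that
$$X^t\beta=\sum_{j=0}^kt^j\xi_j,\qquad X\alpha=\sum_{j=0}^q(\xi_j\cdot\alpha)h_j.$$
The second component of (13) is therefore onto. With $\dot\tau=\sum_{l=1}^k\dot\tau_lt^l$ and the convention $e_i=0$ for $i\ge p$, it vanishes exactly when
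$$\xi_0=0,\qquad \xi_j=-\sum_{l=1}^j\dot\tau_l\,e_{j-l}\quad(1\le j\le k). \tag{14}$$
This leaves $\dot\mu$, $\dot\tau$ and $\xi_{k+1},\dots,\xi_q$ free. It remains to show that the first component is onto under (14).

Define a linear map $\rho(t):U_0\to\mathbb R\times\mathbb R^r$ by
$$\rho\beta=0,\qquad\rho h_j=(t^{j-1},0)\quad(1\le j\le k),\qquad\rho u=(0,Nu)\quad(u\in W).$$
The map $\rho(0)$ is onto, $C(0)$ is injective, $\rho C=0$, and $\dim U_0=K+1+r$. Thus, modulo $t^k$, the kernel of $\rho$ consists exactly of the vectors $C\dot\mu$. It is enough to show that $\rho X\alpha$ takes every value modulo $t^k$. By (14),
$$\rho X\alpha=\Big(-\sum_{l=1}^k\dot\tau_l\sum_{j=l}^{\min(k,\,l+p-1)}t^{2j-l-1},\quad N\,(\xi_j\cdot\alpha)_{j>k}\Big).$$
The inner sum equals $t^{l-1}(1+O(t^2))$, so the first entry is arbitrary modulo $t^k$. The polynomials $\xi_j\cdot\alpha$, $j>k$, are arbitrary elements of $\Pi_p$. So the second entry is arbitrary too, independently of the first, by the choice of $N$. This proves the claim.

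System (12) is a finite system depending smoothly on the unknowns and the data. By the implicit function theorem, it has a solution near $(0,0,t)$ for all data near those of the model. Regularity is an open condition, so Proposition 3.2 gives order $2\kappa+2$. □

#### 3.4.2. An explicit territory for generic problems

*Proof of Theorem 2.4(2).* Let $Q$ be the $n\times K$ matrix whose columns are the first $K$ Taylor coefficients of $a+tb$. Put
$$v(t)=b(t)-C(t)\big(Q^tC(t)\big)^{-1}Q^tb(t),$$
and let $V$ be the span of the first $p$ Taylor coefficients of $v$.

We require five quantities to be nonzero: $\lambda_1$, $\det Q^tC(0)$, the Gram determinant of those $p$ coefficients, $\det J_V$, and $|P_Vb_0|^2$. All are rational functions of the data, so one example shows that they are generically nonzero. Use (11) with $k=K$, take $z_j=h_{j-1}$ for $2\le j\le K$, and apply Proposition 3.3 with $w_0=-e_0$ and the territory $V_0$. Then $Q=(h_0,\dots,h_{K-1})$, $v=\alpha$ and $V=V_0$, and all five quantities are nonzero.

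In general, $Q^tv(t)=0$ gives $P_V(a+tb)=O(t^K)$, while $P_Uv=O(t^p)$ by construction. So $V$ has contact $\min(p,K-1)\ge1$. Since $K\ge2$, we also have $P_V(a_1+b_0)=0$. Hence $a_1\cdot P_Vb_0=-|P_Vb_0|^2<0$, and Proposition 3.2 applies. □

### 3.5. Tangent territories

*Proof of Theorem 2.5.* Suppose $V\subset T$ has contact $2$. Then $\operatorname{ord}P_U(C,g)\ge2$. The vector $P_Ug(t)$ lies in $T$, whereas $P_UC(0)=C(0)$ spans $T^\perp$. So, for small $t$, the volume spanned by $P_U(C,g)$ is at least a positive constant times $|P_Ug|$. It follows that $P_Ug=O(t^2)$, that is, $g_0,g_1\in V$.

The last condition in (5) gives $P_Va_1\wedge P_Vb_0=0$. Taking the scalar product with $g_0\wedge g_1$ yields $\Delta=0$.

Thus, if $\Delta\ne0$, Proposition 3.1 applies with $k=1$ to the closed set of tangent territories. Finally, $\Delta$ is a rational function of the data, and Section 4 gives a problem with $\Delta\neq0$ for every $n$ and $K$. □

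**Remark 3.** In the same way, a tangent territory with contact $1$ contains $g_0=P_T\nabla f_B(0)$. The territory of [5] is chosen without reference to $f_B$. Unless it happens to contain this vector, Proposition 3.1 with $k=0$ gives it $D_V(\delta)\ge\gamma\delta^2$.

### 3.6. Removing the barrier

*Proof of Proposition 2.6.* The stationarity conditions of the priced game are
$$\nabla f_A(x)+\nabla c(x)\mu+\tau P_V\nabla f_B(x)=0,\qquad c(x)=0. \tag{15}$$
For every $V$, the point $(0,\lambda,0)$ is a solution, with the same invertible Jacobian as (1). Nearby solutions are equilibria because $L$ is positive definite.

Choose $V$ containing $b_0,\dots,b_{p-1}$. The residual of (15) at $(y(t),\lambda(t),t)$ is $-tP_Ub(t)=O(t^{p+1})$. The last paragraph of the proof of Proposition 3.2 now gives order $2p+2$.

If $c$ is affine, choose $V\subset T$ containing $P_Tb_0,\dots,P_Tb_{p-1}$. Then $P_U\nabla c=\nabla c$, so (8) and (15) coincide. Moreover $P_Ub(t)=C\eta(t)+O(t^p)$ for a smooth $\eta$. The residual at $(y(t),\lambda(t)+t\eta(t),t)$ is again $O(t^{p+1})$, and we conclude as before. □

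## 4. Illustration: two distances on a parabolic cylinder

Let $e_1,\dots,e_n$ now denote the canonical basis, and take
$$f_A=\tfrac12|x+e_1|^2,\qquad f_B=\tfrac12|x-e_2-e_3|^2,\qquad c_1=x_1-\tfrac12x_2^2,$$
with $c_j=x_{j+2}$ for $2\le j\le K$. Then $\lambda=(-1,0,\dots,0)$, $H=I$ and $L=I+e_2e_2^t$. From (1),
$$g_0=b_0=-e_2-e_3,\qquad g_1=a_1=y'(0)=\tfrac12e_2+e_3,$$
so that
$$\Delta=\tfrac94-\tfrac52=-\tfrac14.$$
By Theorem 2.5, no tangent territory has order above $4$.

Order $4$ is attained for each $p$. Let $V$ be spanned by $e_2+e_3$ and $p-1$ of the vectors $e_{K+3},\dots,e_n$. It contains $b_0$, and $P_Va_1$ is parallel to $b_0$, so it has contact $1$. Also $a_1\cdot P_Vb_0=-\tfrac32$.

The matrix $P_UL+P_VH=I+P_Ue_2e_2^t$ has a positive definite quadratic form, because $|P_Ue_2|<1$. Hence $J_V$ is invertible, as in Proposition 3.3, and Proposition 3.2 applies.

For $K=1$ every compatible territory is tangent. In this example, a single direction then achieves the highest order that any compatible splitting of $\mathbb R^n$ can achieve.

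## 5. Conclusion and perspective

For generic problems, a better choice of territory can raise the order of the Nash continuum to $2\kappa+2$ at most. This value is reached on an open set of problems in all admissible dimensions. Going beyond order $4$ generically requires at least two constraints and a territory that is not tangent to them. The limit $2K+2$ comes from the rule that *Player B* ignores the constraints, since passing the multipliers to that player restores order $2p+2$.

Two questions remain. For $p\ge K\ge2$, the best order of a generic problem lies between $2K$ and $2K+2$, and we have not characterized the problems that reach the upper value. Also, our results concern the two steering functions. The corresponding barrier for the larger Pareto set of three or more individual criteria is yet to be determined.

## Appendix A. Proof of Proposition 3.4

The statement belongs to the theory of controllability indices [12]. We give a direct proof.

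If $p\ge k$, take $N=(I_r\ \ 0)$. For $p<k$ we prove the following by induction on $r$; the proposition is the case $d=0$.

*If $\Pi\subset\Pi_p$ is a subspace of dimension $d<p$ and $d+pm\ge kr$, then some $r\times(m+1)$ polynomial matrix maps $\Pi\times\Pi_p^m$ onto $\Pi_k^r$ modulo $t^k$.*

The case $r=0$ is trivial. Let $r\ge1$, and denote the arguments by $x_0\in\Pi$ and $x_1,\dots,x_m\in\Pi_p$. Choose $\zeta\in\mathbb R$ at which the Wronskian of a basis of $\Pi$ is nonzero, any $\zeta$ being allowed if $d=0$. Then no nonzero element of $\Pi$ is divisible by $(t-\zeta)^d$.

Let $l=\lceil(k-d)/p\rceil$, so that $1\le l\le m$. As first row take
$$\big(1,\ (t-\zeta)^d,\ (t-\zeta)^{d+p},\ \dots,\ (t-\zeta)^{d+(l-1)p},\ 0,\dots,0\big).$$
Before reduction modulo $t^k$, this row maps $(x_0,\dots,x_l)$ injectively into $\Pi_{d+lp}$, and hence bijectively, by dimension. After reduction it is onto $\Pi_k$. Its kernel in these variables has dimension $d'=d+lp-k<p$.

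If an element of this kernel has $x_l=0$, its image before reduction has degree less than $k$. That image is then zero, and so is the element. Thus the coordinate $x_l$ maps the kernel isomorphically onto a subspace $\Pi'\subset\Pi_p$ of dimension $d'$.

We have $d'+p(m-l)\ge k(r-1)$. The induction hypothesis, applied to $\Pi'$, supplies $r-1$ further rows involving only $x_l,\dots,x_m$. They map the kernel of the first row onto $\Pi_k^{r-1}$, so the whole matrix is onto. □
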